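# Disentangled Feature Importance without Nuisance Rates: Efficient Estimation and a Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disentangled feature importance (DFI) couples dependent covariates to independent latent variables by entropic optimal transport and measures importance in the latent space. The existing inference theory requires a square-integrable coupling density $k$, a fixed dimension, and a regression estimator converging faster than $n^{-1/4}$. We show that the plug-in estimator, which fits no regression function, has a linear expansion with an explicit finite-sample remainder, for any integrable cost and any dimension. Its influence function is efficient for the observed data and accounts for learning the coupling, which the earlier formula does not. For bounded responses and couplings with a spectral gap, $k\in L_p$ for some $p>3/2$ suffices. The exponent is sharp: for $1<p\le2$, the minimax rate over $L_p$ balls in unrestricted dimension is $n^{-1/2}+n^{1-p}$ up to logarithms. For bounded covariates and a Gaussian reference, the dimension may grow like $\log n$ and no faster. The expansion also holds for importance attributed to the original covariates.

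## 1 Introduction

Dependence among covariates makes it hard to say which of them carry predictive signal. Du, Roeder and Wasserman (2025), henceforth DRW, address this by coupling the covariates $X\in\mathbb R^d$ to a latent vector $Z$ with independent coordinates through entropic optimal transport (EOT). They score each $Z_j$ by its total Sobol effect on $\eta(z)=\mathbb E[Y\mid Z=z]$ and then transfer the scores to $X$.

Their main theorem is a linear expansion for estimators of the latent scores. Its remainder is negligible when the regression function $\mu(x)=\mathbb E[Y\mid X=x]$ and the coupling density are both estimated at rate $o_P(n^{-1/4})$. Over Hölder classes, this requires $\mu$ to have more than $d/2$ derivatives.

We show that the difficulty of estimating DFI is governed by two properties of the coupling: its spectral gap and the tail of its density. No regularity of $\mu$ is needed. The main idea is to control the estimated transport potentials only after clipping them to $[-1,1]$. The marginal constraints give an energy inequality for the clipped potentials, and they also limit the mass on which clipping occurs.

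Learning the coupling affects the limiting variance, even in a linear model.

**Example 1 (Gaussian linear model).** Let $X\sim\mathcal N_2(0,I)$ and $Y=X_1+\theta X_2$ with $\theta=5$. Use the quadratic cost, a standard Gaussian reference and regularization $\varepsilon=10^{-3}$. For the first latent score, the influence function of DRW has variance about $2.05$. The efficiency bound for observations of $(X,Y)$ is about $27$. We derive both values in Section 3.1.

### 1.1 Contributions

- **An expansion without nuisance conditions.** Theorem 2 bounds the remainder of the plug-in estimator for every sample size, with a universal constant. Under DRW's conditions on the data law alone, the remainder is $O_P(n^{-1}\log n)$.

- **Efficient inference under weaker assumptions.** Corollary 3 identifies the efficient influence function (EIF). It allows either a response with only four moments or, given a spectral gap, a density $k$ with $k^{3/2}\log(e+k)$ integrable.

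- **Attributed importance.** Theorem 5 treats the attributed scores. Differentiability of the barycentric projection and existence of an EIF are proved instead of assumed.

- **Minimax rates.** Theorem 7 shows that the dependence on $k$ is optimal up to logarithms. Proposition 6 and Theorem 8 show that $\log n$ is the critical order of the dimension for bounded covariates.

### 1.2 Notation

We observe $n\ge2$ independent copies of $O=(X,Y)\sim P$, with empirical law $P_n$, and write $Pu=\int u\,dP$. The reference law $Q=\bigotimes_jQ_j$ is known. Norms $\|\cdot\|_p$ are taken under the population law of the argument, and $\|\cdot\|=\|\cdot\|_2$. Variance is $\mathbb V$, and $[d]=\{1,\dots,d\}$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants.

## 2 Disentangled feature importance

### 2.1 Estimands

Fix $\varepsilon>0$ and a Borel cost $c\ge0$. Throughout, we consider laws with $c\in L_1(P_X\otimes Q)$. The EOT coupling minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,P_X\otimes Q)$ over couplings $\pi$ of $P_X$ and $Q$. It exists, and it is the only coupling whose density with respect to $P_X\otimes Q$ has the form
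$$k(x,z)=\exp\{f(x)+g(z)-c(x,z)/\varepsilon\}\tag{1}$$
with $f,g$ real-valued and measurable (Nutz, 2021, Theorem 4.2).

Let $(O,Z)$ have law $\gamma=k\cdot(P\otimes Q)$. Put
$$\Delta_j=\eta-\mathbb E[\eta\mid Z_{-j}],\quad v_j=\mathbb E[\Delta_j^2\mid Z_{-j}],\quad S_l=\mathbb E[X_l\mid Z],\quad s_{jl}=\partial_{z_j}S_l.$$
The latent and attributed scores of DRW are
$$\phi_{Z_j}(P)=Q\Delta_j^2,\qquad \phi_{X_l}(P)=\sum_{j=1}^dQ(v_js_{jl}^2).$$
Their *default specification* is $c(x,z)=|x-z|^2$ and $Q=\mathcal N_d(0,I)$. We write $\beta=2/\varepsilon$.

### 2.2 Existing guarantees

DRW assume that $Y$ is bounded, $X$ has a second moment and $k\in L_2(P_X\otimes Q)$. Their expansion (Section 4.1 of that paper) has influence function
$$2(Y-\eta)\Delta_j+\Delta_j^2-\phi_{Z_j}\tag{2}$$
and remainder $O_P(n^{-1/2}\mathcal E+\mathcal E^2)$, where $\mathcal E$ is the sum of the $L_2$ errors in $\mu$ and $k$. Formula (2) is the EIF of Williamson et al. (2021) for observed pairs $(Z,Y)$, and DRW's proof treats the latent variables as draws from the population coupling. Chen, Guo and Du (2026) extend the framework to flow-based maps and general losses.

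| | DRW | This paper |
|---|---|---|
| Nuisance rates | $o_P(n^{-1/4})$ for $\mu$ and $k$ | None |
| Response, when $k\in L_2$ | Bounded | Fourth moment |
| Density, when $Y$ is bounded | $L_2$ | $L_2$, or $L_p$ with $p>3/2$ and a gap |
| Dimension | Fixed | Arbitrary in Theorem 2 |
| Lower bounds | None | Matching up to logarithms |

*Table 1: Conditions and guarantees for latent DFI.*

The closest work on EOT concerns bounded costs. Rigollet and Stromme (2025) obtain parametric rates, including for labels transferred through the empirical coupling, which is how we estimate $\eta$. González-Sanz, Loubes and Niles-Weed (2022) and González-Sanz and Hundrieser (2023) prove central limit theorems for linear functionals of the coupling. Goldfeld et al. (2024) study differentiability and efficiency on compact sets. These results already point to asymptotic normality of DFI for bounded costs, but they exclude the default specification. Gonzalez and Mena (2026) obtain parametric rates when one marginal is sub-Gaussian and the other has finite support.

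Stromme (2023) uses $\|k\|_{L_2(P_X\otimes Q)}^2$ as a complexity measure, together with spectral gap estimates. The operator $(I-T)^{-1}$ below appears in the limit theorems just cited and in Harchaoui, Liu and Pal (2024). The underlying projection goes back to Bickel, Ritov and Wellner (1991).

### 2.3 Properties of the coupling

Define $Ku=\mathbb E[u(O)\mid Z]$, its adjoint $K^*h=\mathbb E[h(Z)\mid O]$, and $T=K^*K$. The *spectral gap* is
$$\lambda=1-\sup\{\|K^*h\|^2:Qh=0,\ \|h\|\le1\},$$
that is, one minus the squared maximal correlation of $X$ and $Z$. In particular, $\|Tu\|\le(1-\lambda)\|u\|$ when $Pu=0$. We measure the tail of $k$ by
$$\kappa_p=\int k^p\,d(P\otimes Q),\qquad \rho_n=\int k\min(1,k/n)\,d(P\otimes Q).$$
When $\lambda>0$, define for $G\in L_2(\gamma)$
$$\mathcal IG=\sum_{i\ge0}T^i\bar G=(I-T)^{-1}\bar G,\qquad \bar G=\mathbb E\big[G-\mathbb E(G\mid Z)\,\big|\,O\big].$$

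**Lemma 1 (Basic properties).**

1. If $\kappa_2<\infty$, then $\lambda>0$.
2. If $\lambda>0$, then $P\mathcal IG=0$ and $\|\mathcal IG\|\le\lambda^{-1/2}\|G\|$.
3. For $1\le p\le2$, $1/(2n)\le\rho_n\le\kappa_pn^{1-p}$. If $k^{3/2}\log(e+k)\in L_1(P\otimes Q)$, then $\rho_n\log n=o(n^{-1/2})$.

## 3 Statistical estimation and inference

### 3.1 Estimation of latent feature importance

Let $\hat k$ be the density of the EOT coupling between the empirical covariate law and $Q$. By (1),
$$\hat\eta(z):=P_n\{Y\hat k(X,z)\}=\frac{\sum_iY_i\,e^{\hat f_i-c(X_i,z)/\varepsilon}}{\sum_ie^{\hat f_i-c(X_i,z)/\varepsilon}},$$
where $\hat f_1,\dots,\hat f_n$ are chosen so that each observation has average weight $1/n$ under $Q$. The estimator is
$$\hat\phi_{Z_j}=\phi_{Z_j}(P_n)=Q\{\mathbb V(\hat\eta\mid Z_{-j})\}.$$
It uses the whole sample and has no tuning parameter beyond those defining the estimand.

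**Theorem 2 (Finite-sample expansion of latent DFI).** Suppose $|Y|\le1$ and $\lambda>0$. For every $n\ge2$, every $d$ and every $j\in[d]$,
$$\hat\phi_{Z_j}-\phi_{Z_j}=(P_n-P)\varphi_{Z_j}+R_j,\qquad \mathbb E|R_j|\le\frac{C\rho_n\log n}{\lambda^3},$$
where
$$\varphi_{Z_j}=(I-T)^{-1}\,\mathbb E\big[2\{Y-\eta(Z)\}\Delta_j(Z)\,\big|\,O\big],\qquad \mathbb V\varphi_{Z_j}\le\frac{4\phi_{Z_j}}{\lambda}.\tag{3}$$
Consequently, for every $p\in[1,2]$,
$$\mathbb E|\hat\phi_{Z_j}-\phi_{Z_j}|\le2\sqrt{\frac{\phi_{Z_j}}{\lambda n}}+\frac{C\kappa_p\log n}{\lambda^3\,n^{p-1}}.$$

By Lemma 1, DRW's condition $\kappa_2<\infty$ already implies the gap. For inference at a fixed law, less is needed.

**Assumption 1 (Data model).** One of the following holds:

1. $\kappa_2<\infty$ and $\mathbb EY^4<\infty$;
2. $\lambda>0$, $k^{3/2}\log(e+k)\in L_1(P\otimes Q)$, and $Y$ is bounded.

Efficiency refers to the nonparametric model for $(X,Y)$, with submodels $(1+ts)P$ for bounded mean-zero $s$.

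**Corollary 3 (Efficient inference).** Under Assumption 1, $\phi_{Z_j}$ is pathwise differentiable with EIF $\varphi_{Z_j}$, and
$$\hat\phi_{Z_j}-\phi_{Z_j}=(P_n-P)\varphi_{Z_j}+o_P(n^{-1/2}),\qquad j\in[d].$$
The estimators are therefore jointly asymptotically normal, regular and efficient.

**Remark 1 (Confidence intervals).** Batching (see Ibragimov and Müller, 2010) avoids estimating $(I-T)^{-1}$. Fix $m\ge2$ and compute the estimator on $m$ disjoint batches of size $\lfloor n/m\rfloor$. Let $\hat\sigma$ be the sample standard deviation of the results. By Corollary 3, the batch estimates are asymptotically independent normals, and their mean is $\hat\phi_{Z_j}+o_P(n^{-1/2})$. Hence $\hat\phi_{Z_j}\pm t_{m-1,1-\alpha/2}\,\hat\sigma/\sqrt m$ has limiting coverage $1-\alpha$ whenever $\mathbb V\varphi_{Z_j}>0$.

**Example 1 (continued).** By (1), the pairs $(X_j,Z_j)$ are independent and Gaussian, with correlation $r\in(0,1)$ solving $r/(1-r^2)=\beta$. Thus $\kappa_2=(1-r^2)^{-2}$, $\eta=r(z_1+\theta z_2)$ and $\Delta_1=rz_1$. A direct calculation gives
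$$\mathbb E[2(Y-\eta)\Delta_1\mid O]=2r^2(1-r^2)(X_1Y-1).$$
The operator $T$ multiplies Hermite polynomials of degree two by $r^4$, so
$$\varphi_{Z_1}=\frac{2r^2}{1+r^2}(X_1Y-1),\qquad \mathbb V\varphi_{Z_1}=\frac{4r^4(2+\theta^2)}{(1+r^2)^2}.$$
The variance of (2) is $4r^2(1-r^2)(1+\theta^2)+2r^4$. As $\varepsilon\to0$, the two variances tend to $2+\theta^2$ and $2$. Both are continuous in $Y\in L_4$, so the discrepancy persists when $Y$ is truncated at a high level.

By the convolution theorem, no regular estimator attains the variance of (2) in Example 1, once $n$ counts the observations used to learn the coupling.

### 3.2 Estimation of attributed feature importance

In this subsection the cost is quadratic and $Q$ has a Lebesgue density. The sensitivities are then conditional covariances, by a standard property of exponential families.

**Lemma 4 (Barycentric sensitivities).** The map $S_l$ has a version that is smooth on an open set of full $Q$-measure, and there $s_{jl}=\beta\operatorname{Cov}(X_j,X_l\mid Z)$.

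The lemma also applies to $P_n$, so $\hat\phi_{X_l}=\phi_{X_l}(P_n)$ is well defined. Put $w_{jl}=\mathbb E[s_{jl}^2\mid Z_{-j}]$ and $\varphi_{X_l}=\mathcal IG_l$, where
$$G_l=2\sum_{j=1}^d\Big[(Y-\eta)\Delta_jw_{jl}+v_js_{jl}\big\{\beta(X_j-S_j)(X_l-S_l)-s_{jl}\big\}\Big].\tag{4}$$

**Theorem 5 (Expansion of attributed DFI).**

1. If $|Y|\le1$, $X\in[-M,M]^d$ and $\lambda>0$, then for every $l\in[d]$,
$$\mathbb E\big|\hat\phi_{X_l}-\phi_{X_l}-(P_n-P)\varphi_{X_l}\big|\le Cd\beta^2M^4\lambda^{-3}\rho_n\log n.$$
2. Suppose $\kappa_2<\infty$, $Y\in L_{q_1}$ and $X\in L_{q_2}$, for finite exponents with $2/q_1+4/q_2\le1/2$. Then the conclusions of Corollary 3 hold for $\hat\phi_{X_l}$, with EIF $\varphi_{X_l}$.

Part 2 asks for more moments of $X$ than DRW do. It dispenses with their bounded sensitivities, their assumed linear expansion for the weights, and their rates for $\mu$, $k$ and $\partial_zk$.

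### 3.3 Properties under the default specification

For bounded covariates, the conditions on the coupling hold automatically.

**Proposition 6 (Bounded covariates).** Under the default specification, every law of $X$ on $[-M,M]^d$ satisfies
$$\kappa_2\le(4\lceil\beta M\rceil)^d,\qquad \lambda\ge(1+\beta^2M^2d)^{-1}.$$

Let $\mathcal B_d$ be the set of all laws on $[-1,1]^d\times[-1,1]$. Both scores are thus estimated efficiently at every law in $\mathcal B_d$, whether discrete, continuous or mixed.

The dimension may also grow. Fix $\varepsilon$ and $\alpha<1/2$, and suppose $d\le\alpha\log n/\log(4\lceil\beta\rceil)$. Summing the bounds of Theorems 2 and 5 shows that the largest of the $2d$ absolute remainders has expectation $O(n^{\alpha-1}\log^6n)=o(n^{-1/2})$, uniformly over $\mathcal B_d$.

## 4 Minimax rates

For a class $\mathcal P$ of laws, let
$$\mathfrak R_n(\mathcal P)=\inf_{\tilde\phi}\sup_{P\in\mathcal P}\mathbb E|\tilde\phi-\phi_{Z_1}(P)|,$$
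where the infimum is over all estimators. Let $\mathcal P_d(p,\kappa,\lambda_0)$ consist of the laws on $\mathbb R^d\times[-1,1]$ with $\kappa_p\le\kappa$ and $\lambda\ge\lambda_0$.

**Theorem 7 (Integrability threshold).** There are universal constants $\lambda_0>0$ and $n_0$ such that the following holds under the default specification. For all $\varepsilon>0$, $1<p\le2$, $\kappa\ge4$, $n\ge n_0$ and $d\ge n$,
$$\frac1{\sqrt n}+\frac{\min(1,\kappa n^{1-p})}{(\log n)^{5/2}}\ \lesssim\ \mathfrak R_n\{\mathcal P_d(p,\kappa,\lambda_0)\}\ \lesssim\ \frac1{\sqrt n}+\min(1,\kappa n^{1-p})\log n.$$
The same bounds hold for $d=2$ and $Q=\mathcal N_2(0,I)$, with a nonquadratic cost that depends only on $\varepsilon$.

For fixed $\kappa$, root-$n$ estimation over these classes is possible when $p>3/2$ and impossible when $p<3/2$. For $p=2$, the boundary is $\kappa\asymp\sqrt n$ up to logarithms. The plug-in estimator attains the upper bound without knowing $p$ or $\kappa$.

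**Theorem 8 (Dimension).** Under the default specification, for all $\alpha,\varepsilon>0$ there is a constant $C_{\alpha,\varepsilon}$ such that $\mathfrak R_n(\mathcal B_d)\ge n^{-\alpha}$ for all large $n$ and all $d\ge C_{\alpha,\varepsilon}\log n$.

The order of growth allowed in Section 3.3 is therefore the largest possible.

## 5 Discussion

Entropic DFI can be estimated efficiently without estimating a regression function. The uncertainty in the coupling enters at first order, and it can dominate the variance.

Several questions remain. We have not closed the logarithmic gap in Theorem 7, settled the endpoint $k\in L_{3/2}$, or optimized the power of $\lambda$. For the quadratic cost, the lower bound uses a growing dimension. The bounds of Proposition 6 deteriorate as $\varepsilon\to0$, and we do not treat unregularized transport. Integrals under the known law $Q$ are taken as exact. Finally, the intervals of Remark 1 are valid pointwise and make no claim at the null.

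---

# Appendix

**Outline.** Appendix A proves the population properties. Appendix B proves the expansions, using the lemmas of Appendix C. Appendix D proves the lower bounds.

## A Proof of population properties

### A.1 Proof of Lemma 1

*Part 1.* The operator $K$ is Hilbert–Schmidt, so the supremum defining $\lambda$ is attained. If $\lambda=0$, some nonzero centered $h$ has $\|K^*h\|=\|h\|$, which means $h(Z)=K^*h(O)$ $\gamma$-almost surely. Since $k>0$, this also holds $P\otimes Q$-almost surely. Then $h$ is constant, a contradiction.

*Part 2.* The series defining $u=\mathcal IG$ converges in $L_2$ and has centered terms. Put $G_c=G-\mathbb E[G\mid Z]$ and
$$\mathcal D=\langle u,(I-T)u\rangle=\mathbb E\{u(O)-Ku(Z)\}^2.$$
Then $\mathcal D=\mathbb E[G_cu]=\mathbb E[G_c(u-Ku)]\le\|G\|\sqrt{\mathcal D}$. Hence $\lambda\|u\|^2\le\mathcal D\le\|G\|^2$.

*Part 3.* The upper bound follows from $\min(1,t)\le t^{p-1}$. For the lower bound, $k\min(1,k/n)\ge k^2/(n+k)$, and Jensen's inequality gives $\rho_n\ge1/(n+1)$. Finally,
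$$\sqrt n\,\log n\,\min(1,k/n)\le2\sqrt k\log(e+k).$$
This is immediate for $k\ge n$. For $k<n$, write $\log n=\log k+\log(n/k)$ and use $\sqrt t\log(1/t)\le1$. The left side tends to zero pointwise, so dominated convergence under $\gamma$ gives the claim. ∎

### A.2 Proof of Lemma 4

By (1) and the marginal constraint, for some function $F$ and almost everywhere,
$$k(x,z)=e^{\beta x^\top z+F(x)-\Gamma(z)},\qquad \Gamma(z)=\log\int e^{\beta x^\top z+F(x)}P_X(dx).\tag{5}$$
The function $\Gamma$ is convex and finite $Q$-almost everywhere. The boundary of a convex set is Lebesgue-null, so the interior of $\{\Gamma<\infty\}$ has full $Q$-measure. On this interior we may differentiate under the integral. This gives $\nabla\Gamma=\beta S$ and $\nabla^2\Gamma=\beta^2\operatorname{Cov}(X\mid Z)$. ∎

### A.3 Proof of Proposition 6

Here $Q$ has full support, so $\Gamma$ in (5) is finite everywhere.

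**Step 1: the gap.** For bounded $u$, we have $\nabla Ku=\beta\operatorname{Cov}(u,X\mid Z)$, so $|\nabla Ku|^2\le\beta^2M^2d\,\mathbb V(u\mid Z)$. The Gaussian Poincaré inequality gives
$$\mathbb V(Ku)\le\beta^2M^2d\,\{\mathbb Vu-\mathbb V(Ku)\}.$$
Bounded functions are dense in $L_2$, and rearranging gives the bound on $\lambda$.

**Step 2: the density.** For $x\in\mathbb R^d$, let $Q_x(dz)\propto e^{\beta x^\top z-\Gamma(z)}Q(dz)$. This is a version of the law of $Z$ given $X=x$. Each $Q_x$ has a log-concave density with respect to $Q$, so its covariance is at most $I$ by the Brascamp–Lieb inequality.

Cover $[-M,M]^d$ by $\lceil\beta M\rceil^d$ cubes of half-side at most $1/\beta$. Fix one, with center $x_0$, and let $\bar z$ be the mean of $Q_{x_0}$. The Hessian of
$$\Lambda(t)=\log\int e^{t^\top(z-\bar z)}Q_{x_0}(dz)$$
is the covariance of $Q_{x_0+t/\beta}$, so $0\le\Lambda(t)\le|t|^2/2$. For $x$ in the cube, $t=\beta(x-x_0)$ lies in $[-1,1]^d$, and
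$$\frac{dQ_x}{dQ_{x_0}}(z)=e^{t^\top(z-\bar z)-\Lambda(t)}\le\sum_{\sigma\in\{\pm1\}^d}e^{\sigma^\top(z-\bar z)}.$$
The right side has $Q_{x_0}$-integral at most $(2\sqrt e)^d\le4^d$. Summing over the cubes gives a function $\bar k(z)\ge k(x,z)$ with $Q\bar k\le(4\lceil\beta M\rceil)^d$. Finally, $\kappa_2=\int k\,d\gamma\le Q\bar k$. ∎

## B Proof of main results

We prove the expansion and pathwise differentiability together. In Appendices B and C, $P'$ denotes either $P_n$ or a deterministic law $(1+ts)P$ with $Ps=0$, $|s|\le1$ and $|t|\le n^{-1/2}$. In both cases,
$$\mathbb E\,P'|u|\le2P|u|,\qquad \mathbb E|(P'-P)u|\le n^{-1/2}\|u\|.\tag{6}$$
Hats refer to the EOT coupling $\hat\gamma=\hat k\cdot(P'\otimes Q)$. In particular, $\hat KW(z)=P'\{W\hat k(\cdot,z)\}$.

### B.1 Products of conditional means

Let $r\ge2$, and let $\nu$ be a law on $(\mathbb R^d)^r$ whose $r$ marginals all equal $Q$. For functions $W_1,\dots,W_r$ of $O$, put $m_i=KW_i$ and
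$$\Psi(P)=\int\prod_{i=1}^rm_i(z^i)\,d\nu,\qquad \zeta_i(z)=\mathbb E_\nu\Big[\prod_{i'\ne i}m_{i'}(z^{i'})\,\Big|\,z^i=z\Big].$$
Define $G=\sum_i(W_i-m_i)\zeta_i$ and $R_\Psi=\Psi(P')-\Psi(P)-(P'-P)\mathcal IG$.

**Proposition B.1.**

1. If $\lambda>0$ and all $|W_i|\le1$, then $\mathbb E|R_\Psi|\le C_r\lambda^{-3}\rho_n\log n$, where $C_r$ depends only on $r$.
2. If $\kappa_2<\infty$ and $W_i\in L_{p_i}$ for finite exponents with $\sum_i1/p_i\le1/2$, then $R_\Psi=o_P(n^{-1/2})$.

*Proof.* Put $\delta_i=\hat KW_i-m_i$ and expand $\prod_i(m_i+\delta_i)$. The terms with exactly one factor $\delta_i$ contribute
$$\sum_iQ(\delta_i\zeta_i)=\int G\,d(\hat\gamma-\gamma).\tag{7}$$

*Part 1.* We have $|G|\le2r$, so Lemma C.4(1) applies to (7). A term with at least two factors $\delta_i,\delta_{i'}$ is at most $2^r\|\delta_i\|\|\delta_{i'}\|$ in absolute value. Lemma C.3(1) bounds its expectation.

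*Part 2.* Decrease the exponents so that $\sum_i1/p_i=1/2$. By Hölder's inequality, $\zeta_i\in L_{q_i}$ with $1/q_i=1/2-1/p_i$. Therefore $m_i\zeta_i\in L_2$, and Young's inequality gives $|W_i\zeta_i|\le|W_i|^{p_i/2}+|\zeta_i|^{q_i/2}$. Hence Lemma C.4(2) applies to (7).

Now take a term containing $\delta_i$ and $\delta_{i'}$, and set $1/q=1/p_i+1/p_{i'}$, so that $2\le q\le p_{i'}$. Apply Hölder's inequality with exponent $2$ for $\delta_i$, exponent $q$ for $\delta_{i'}$, and exponents $p_{i''}$ for the other factors. By Lemma C.3(2), the term is
$$o_P(n^{1/p_i-1/2})\cdot o_P(n^{-1/p_i})\cdot O_P(1)=o_P(n^{-1/2}).\qquad∎$$

### B.2 Proof of Theorem 2 and Corollary 3

**Step 1: the expansion.** Let $Z'$ be $Z$ with its $j$th coordinate resampled. Then
$$\phi_{Z_j}=\mathbb E[\eta(Z)^2]-\mathbb E[\eta(Z)\eta(Z')].$$
Both terms have the form $\Psi$, with $r=2$ and $W_1=W_2=Y$. The difference of their functions $G$ is $2(Y-\eta)\Delta_j$. Proposition B.1(1) gives the remainder bound.

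When $|Y|\le1$, we have $\|2(Y-\eta)\Delta_j\|^2=4\mathbb E[\mathbb V(Y\mid Z)\Delta_j^2]\le4\phi_{Z_j}$. Lemma 1 and (6) give the other claims of Theorem 2.

**Step 2: efficiency.** Under Assumption 1(1), the remainder is $o_P(n^{-1/2})$ by Proposition B.1(2) with $p_1=p_2=4$. Under Assumption 1(2), this follows from Step 1 and Lemma 1(3), after rescaling $Y$. Taking $P'=P_n$ gives asymptotic linearity. Taking $P'=(1+ts)P$ and $n=\lfloor t^{-2}\rfloor$ gives
$$\phi_{Z_j}\{(1+ts)P\}-\phi_{Z_j}(P)=tP(s\varphi_{Z_j})+o(t).$$
These scores span a dense subspace of the centered functions in $L_2(P)$, so $\varphi_{Z_j}$ is the EIF. An estimator that is asymptotically linear with the EIF is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

### B.3 Proof of Theorem 5

Let $Z'$ and $Z''$ be obtained from $Z$ by independent resampling of coordinate $j$. By Lemma 4,
$$Q(v_js_{jl}^2)=\beta^2\,\mathbb E\Big[\{\eta(Z')^2-\eta(Z')\eta(Z'')\}\,\{K(X_jX_l)-S_jS_l\}^2(Z)\Big].$$
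Expanding gives six functionals $\Psi$ with $r\le6$. Their factors $W_i$ belong to $\{Y,X_j,X_l,X_jX_l\}$. In each functional they have total degree two in $Y$ and four in $X$.

Write $\delta W=\hat KW-KW$. The terms linear in the $\delta$'s add up to
$$Q\Big[2\Delta_jw_{jl}\,\delta Y+2\beta v_js_{jl}\{\delta(X_jX_l)-S_j\,\delta X_l-S_l\,\delta X_j\}\Big].$$
The associated function $G$ is obtained by replacing each $\delta W$ by $W-KW$, and it equals the $j$th summand of (4).

Part 1 follows from Proposition B.1(1), after scaling the factors by the appropriate powers of $M$ and summing over $j$. In part 2, each functional has $\sum_i1/p_i=2/q_1+4/q_2\le1/2$. Proposition B.1(2) and Step 2 of Appendix B.2 complete the proof. ∎

## C Supporting lemmas

Assume $\lambda>0$. We use the pointwise version $K^*h(x)=\int h(z)k(x,z)Q(dz)$, defined on the full-measure set where $\int k(x,z)Q(dz)=1$. Put
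$$\tilde\gamma=k\cdot(P'\otimes Q),\qquad U_G(z)=(P'-P)\{G(\cdot,z)k(\cdot,z)\},\qquad \mathsf N(U)=Q\min(|U|,U^2).$$
Almost surely, $\tilde\gamma$ has marginals $P'$ and $(1+U_1)Q$, and it has the same conditional law of $Z$ given $O$ as $\gamma$. Separating the cases $|U|\le1$ and $|U|>1$ shows that
$$Q|hU|\le\tau\|h\|^2+\mathsf N(U)/\tau\qquad(|h|\le1,\ 0<\tau\le1).\tag{8}$$

### C.1 Empirical fluctuations

The second bound below uses symmetrization with a quadratic offset, in the spirit of Liang, Rakhlin and Sridharan (2015).

**Lemma C.1.** For deterministic $G$ with $|G|\le1$, and for $0<\tau\le1$,
$$\mathbb E\,\mathsf N(U_G)\le4\rho_n,\qquad \mathbb E\sup_{|h|\le1}\big\{(P'-P)(K^*h)^2-\tau\|h\|^2\big\}\le64\rho_n/\tau.$$

*Proof.* For deterministic $P'$, we have $|U_G|\le n^{-1/2}$ and
$$(P'-P)(K^*h)^2\le n^{-1/2}\|h\|\le\tau\|h\|^2+1/(4n\tau).$$
Both claims follow from $\rho_n\ge1/(2n)$. Now let $P'=P_n$.

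**Step 1: truncation.** Split $U_G=U'+U''$ according to $k=k1\{k\le n\}+k1\{k>n\}$. Then
$$\mathbb E\|U'\|^2\le\frac1n\int_{k\le n}k^2\,d(P\otimes Q),\qquad \mathbb E\|U''\|_1\le2\int_{k>n}k\,d(P\otimes Q).$$
Also $\min(|U_G|,U_G^2)\le4U'^2+2|U''|$, as is seen by considering which of $|U'|$ and $|U''|$ is larger. This proves the first claim. The same argument applies to $U^\sigma=n^{-1}\sum_i\sigma_ik(X_i,\cdot)$, where the $\sigma_i$ are independent uniform signs.

**Step 2: contraction.** By separability of $L_2(Q)$, the supremum may be taken over a countable set. The contraction inequality of Meir and Zhang (2003, Lemma 5) states that, for bounded functions $F,t_i$ and an $L$-Lipschitz function $\chi$,
$$\mathbb E_\sigma\sup_h\Big\{F(h)+\sum_i\sigma_i\chi(t_i(h))\Big\}\le\mathbb E_\sigma\sup_h\Big\{F(h)+L\sum_i\sigma_it_i(h)\Big\}.$$
Symmetrize, and apply this with $\chi(t)=t^2$ on $[-1,1]$. The expected supremum is at most
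$$\mathbb E\sup_h\Big\{\frac2n\sum_i\sigma_i(K^*h)^2(X_i)-\tau\|h\|^2\Big\}\le\mathbb E\sup_h\big\{4Q(hU^\sigma)-\tau\|h\|^2\big\}.$$
By (8) with $\tau/4$, this is at most $16\,\mathbb E\,\mathsf N(U^\sigma)/\tau$. ∎

### C.2 Clipped potentials

By (1), $\hat k=ke^{a(x)-b(z)}$ for real-valued functions $a$ and $b$. Let $A$ and $B$ be $a$ and $b$ clipped to $[-1,1]$. Adding a common constant to $a$ and $b$ moves $QB$ continuously between the limits $-1$ and $1$, so we may assume $QB=0$. Define
$$V=\int(A^2+B^2)\,d(\hat\gamma+\tilde\gamma),\qquad H^2=\int(\sqrt{\hat k}-\sqrt k)^2\,d(P'\otimes Q).$$
The next proof tests the marginal constraints against $A$ and $B$, adapting the truncation device of De Giorgi and Stampacchia for elliptic equations.

**Lemma C.2 (Energy bound).** We have $\mathbb EV\le C\rho_n/\lambda^2$, and
$$H^2\le4V,\qquad \int\big|e^{a-b}-1-(A-B)\big|\,d\tilde\gamma\le4V.\tag{9}$$

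*Proof.* Put $\mathcal D=\int(A-B)^2d\tilde\gamma$.

**Step 1: upper bound on $\mathcal D$.** We have $(A-B)(a-b)\ge0$ and $|A-B|\le\min(|a-b|,2)$. Hence $|e^{a-b}-1|\ge1-e^{-|A-B|}\ge|A-B|/3$. The marginals of $\hat\gamma$ and $\tilde\gamma$ then give
$$\mathcal D\le3\int(A-B)\,d(\hat\gamma-\tilde\gamma)=3Q(BU_1).\tag{10}$$

**Step 2: lower bound on $\mathcal D$.** The conditional mean minimizes the conditional squared error. Since $QB=0$ and $|B|\le1$,
$$\begin{aligned}\mathcal D&\ge P'\{K^*(B^2)-(K^*B)^2\}\\&=\|B\|^2-\|K^*B\|^2+Q(B^2U_1)-(P'-P)(K^*B)^2\\&\ge\lambda\|B\|^2-Q|BU_1|-(P'-P)(K^*B)^2.\end{aligned}$$
Combine this with (10), and use (8) with $\tau=\lambda/16$. This yields
$$\frac\lambda2\|B\|^2\le\frac{64}\lambda\mathsf N(U_1)+\Big\{(P'-P)(K^*B)^2-\frac\lambda4\|B\|^2\Big\}.$$
Lemma C.1 gives $\mathbb E\|B\|^2\le C\rho_n/\lambda^2$.

**Step 3: the bound on $V$.** We have $\int B^2d\hat\gamma=\|B\|^2$. By (8) and (10), both $\int B^2d\tilde\gamma$ and $\mathcal D$ are at most $3\{\|B\|^2+\mathsf N(U_1)\}$. Finally,
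$$\int A^2d\hat\gamma=\int A^2d\tilde\gamma\le2\mathcal D+2\int B^2d\tilde\gamma.$$
Taking expectations bounds $\mathbb EV$.

**Step 4: proof of (9).** Put $t=a-b$. We claim that $(e^{t/2}-1)^2$ and $|e^t-1-(A-B)|$ are both at most $4(1+e^t)(A^2+B^2)$. If $|a|,|b|\le1$, then $t=A-B\in[-2,2]$, and both are at most $2t^2$. Otherwise $A^2+B^2\ge1$, and both are at most $e^t+3$. Integrating the claim against $\tilde\gamma$ gives (9). ∎

### C.3 Conditional means

**Lemma C.3.** Let $\delta W=\hat KW-KW$.

1. If $|W|\le1$, then $\mathbb E\|\delta W\|^2\le C\rho_n/\lambda^2$.
2. If $\kappa_2<\infty$, $W\in L_p$ and $2\le q\le p<\infty$, then $\|\delta W\|_q=o_P(n^{1/p-1/q})$.

*Proof.* *Part 1.* Put $D(z)^2=P'(\sqrt{\hat k}-\sqrt k)^2$, so that $QD^2=H^2$. Since $P'\hat k(\cdot,z)=1$, the Cauchy–Schwarz and triangle inequalities give $P'|\hat k-k|\le D(2+D)$. Moreover, $\delta W=U_W+P'\{W(\hat k-k)\}$ and $|\delta W|\le2$. Hence
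$$|\delta W|\le2\min(1,|U_W|)+3D.$$
Thus $\|\delta W\|^2\lesssim\mathsf N(U_W)+H^2$, and Lemmas C.1 and C.2 apply.

*Part 2.* Fix $\theta>0$ and put $M=\theta n^{1/p}$. By part 1, the piece $W1\{|W|\le M\}$ contributes $O(M^q/n)$ to $\mathbb E\|\delta W\|_q^q$. By Jensen's inequality and (6), the remaining piece contributes at most a constant times
$$P(|W|^q1\{|W|>M\})\le M^{q-p}P(|W|^p1\{|W|>M\}).$$
Therefore $\limsup_nn^{1-q/p}\,\mathbb E\|\delta W\|_q^q$ is at most $\theta^q$ times a constant independent of $\theta$. Let $\theta\to0$. ∎

### C.4 Linear functionals

**Lemma C.4.** Let $R(G)=\int G\,d(\hat\gamma-\gamma)-(P'-P)\mathcal IG$.

1. If $|G|\le1$, then $\mathbb E|R(G)|\le C\lambda^{-3}\rho_n\log n$.
2. If $\kappa_2<\infty$ and $|G(o,z)|\le F_1(o)+F_2(z)$ for nonnegative $F_1,F_2\in L_2$, then $\mathbb E|R(G)|=o(n^{-1/2})$.

*Proof.* **Step 1: a bounded approximate projection.** The map $R$ is linear and vanishes on functions of $z$ alone. For part 1 we may therefore assume $\mathbb E[G\mid Z]=0$ and $|G|\le2$. Put
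$$m=\lceil\lambda^{-1}\log n\rceil,\qquad u_m=\sum_{i<m}T^i\bar G,\qquad G_0=G-u_{m+1}(o)+Ku_m(z).$$
Conditional expectations contract the supremum norm, so $|G_0|\le8m$. Moreover,
$$\mathbb E[G_0\mid O]=\bar G-u_{m+1}+Tu_m=0,\qquad \mathbb E[G_0\mid Z]=-KT^m\bar G.$$
The gap gives $\|KT^m\bar G\|\le2/n$ and $\|u_{m+1}-\mathcal IG\|\le2/(n\lambda)$. The marginal constraints give
$$R(G)=\int G_0\,d\hat\gamma+(P'-P)(u_{m+1}-\mathcal IG).$$
By (6), the last term has expected absolute value at most $2/(n\lambda)$.

**Step 2: linearization.** By (9), $\int G_0\,d\hat\gamma$ differs from $\int G_0(1+A-B)\,d\tilde\gamma$ by at most $32mV$. Since $\mathbb E[G_0\mid O]=0$, we have $\int G_0(1+A)\,d\tilde\gamma=0$. By (8), the remaining term satisfies
$$\Big|\int G_0B\,d\tilde\gamma\Big|=\big|Q\{B(U_{G_0}-KT^m\bar G)\}\big|\le8m\big\{\|B\|^2+\mathsf N(U_{G_0/(8m)})\big\}+\frac2n.$$
The function $G_0$ is deterministic. Lemmas C.1 and C.2, together with $\rho_n\ge1/(2n)$, now prove part 1.

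**Step 3: unbounded $G$.** Put $G^M=G1\{|G|>M\}$ and $F_i^M=2F_i1\{F_i>M/2\}$, so that $|G^M|\le F_1^M+F_2^M$. Inserting $\tilde\gamma$ and using the Cauchy–Schwarz inequality,
$$|R(G^M)|\le H\Big\{2\int(G^M)^2d(\hat\gamma+\tilde\gamma)\Big\}^{1/2}+\big|(P'-P)\{\mathbb E[G^M\mid O]-\mathcal IG^M\}\big|.$$
By (6) and the marginal constraints, the integral has expectation at most $C(\|F_1^M\|^2+\|F_2^M\|^2)$. Lemmas 1 and C.2 give
$$\mathbb E|R(G^M)|\le C\lambda^{-1}\sqrt{\kappa_2/n}\,\big(\|F_1^M\|+\|F_2^M\|\big).$$
For fixed $M$, part 1 gives $\mathbb E|R(G-G^M)|=O(n^{-1}\log n)$. Multiply both bounds by $\sqrt n$, let $n\to\infty$, and then let $M\to\infty$. ∎

## D Proof of lower bounds

For the quadratic cost, a product of EOT couplings has the form (1). It is therefore the EOT coupling of the product marginals.

### D.1 Proof of Theorem 7

The upper bound follows from Theorem 2. The lower bound uses moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). The additional task is to build covariate laws whose coupling separates many rare atoms while keeping a constant gap. Throughout, $n$ exceeds a large universal constant.

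**Step 1: the covariates.** Let $\omega$ be a uniform sign, independent of a pair $(J,D)\in\{0,\dots,N\}\times\{0,1\}$ with $N<n$. Put $p_i=P(J=i)$, and assume
$$p_0\ge\tfrac12,\qquad n^{-2}\le p_i\le n^{-1/2}\quad(1\le i\le N).\tag{11}$$
Let $\ell=10\sqrt{\log n}$, let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $e_0=0$. Set
$$X=\beta^{-1}(\omega,\ell e_J,0,\dots,0),\qquad Y=\omega D.$$
Write $w\in\mathbb R^N$ for the second block of $z$. By (1), $\mathbb E[\omega\mid Z]=\tanh Z_1$. Also, for some constants $\tau_i$, the conditional probabilities of $J=i$ given $Z=z$ are
$$\pi_i=\frac{E_i}{\sum_{i'=0}^NE_{i'}},\qquad E_0=1,\quad E_i=e^{\ell(w_i-\tau_i)}\ \ (i\ge1).$$
With $\mu_i=\mathbb E[D\mid J=i]$ and $\vartheta=\mathbb E\tanh^2Z_1\in(0,1)$,
$$\phi_{Z_1}=\vartheta\,Q\Big(\sum_i\mu_i\pi_i\Big)^2.\tag{12}$$

**Step 2: properties of the coupling.** We claim that, for a universal $c_1\in(0,1/2]$,
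$$Q\pi_i^2\ge c_1p_i,\qquad Q(\pi_i\pi_0)\ge c_1p_i\qquad(0\le i\le N).\tag{13}$$
For $i=0$ this follows from Jensen's inequality. For $i\ge1$, put $h_i=E_i/(1+E_i)$ and $R_i=\sum_{i'\ne i}E_{i'}\ge1$. These two variables are independent under $Q$, and
$$h_i/R_i\le\pi_i\le h_i,\qquad \pi_0\ge(1-h_i)/R_i,\qquad Q(1/R_i)\ge p_0\ge\tfrac12.$$
Hence
$$p_i\le Qh_i\le2p_i,\qquad Q\pi_i^2\ge\tfrac14Qh_i^2,\qquad Q(\pi_i\pi_0)\ge\tfrac14Q\{h_i(1-h_i)\}.$$

If $\tau_i<\ell/20$, then $Qh_i\ge\frac12Q(w_i>\ell/20)=n^{-1/8+o(1)}$. If $\tau_i>\ell/2$, then $Qh_i\le Q(w_i>\ell/4)+e^{-\ell^2/4}\le2n^{-3}$. Both contradict (11), so $\theta=\tau_i/\ell\in[1/20,1/2]$.

The variable $u=\ell(w_i-\tau_i)$ has density proportional to $e^{-\theta u-u^2/(2\ell^2)}$. Against this weight, $h_i\le\min(1,e^u)$ has integral at most $1/\theta+1/(1-\theta)\le22$. The integrals of $h_i^2$ and $h_i(1-h_i)$ over $[-1,1]$ exceed a universal positive constant. This proves (13).

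On functions of $X$, the operator $T$ is a tensor product of two positive semidefinite Markov operators. The first has eigenvalues $1$ and $\vartheta$. The second has transition probabilities $Q(\pi_i\pi_{i'})/p_i$, so it moves to state $0$ with probability at least $c_1$ from every state. It therefore contracts oscillations by the factor $1-c_1$. Consequently,
$$\lambda\ge\lambda_0:=\min(1-\vartheta,c_1).$$
Since $k(x,z)\le1/P_X\{x\}$, we also have
$$\kappa_p\le\sum_xP_X\{x\}^{2-p}\le2+2\sum_{i\ge1}p_i^{2-p}.\tag{14}$$

**Step 3: two priors.** Put $L=\lceil\log n\rceil$, $A_0=112/c_1$, and
$$\bar p=\frac{L}{e^3n},\qquad q=\frac{\bar p}{A_0L^2},\qquad N=\Big\lfloor\min\Big\{\frac nL,\frac\kappa4\Big(\frac nL\Big)^{2-p}\Big\}\Big\rfloor.$$
Let $\xi+L\sim\mathrm{Bin}(2L,1/2)$, and put $\varpi=\Pr(\xi=0)\asymp L^{-1/2}$. A finite difference of order $2L$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^\xi\xi^m]=0$ for $0\le m<2L$. Hence each parity has probability $1/2$, and the laws of $\xi$ given the two parities share their moments of order below $2L$.

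Under the *even prior*, $\xi_1,\dots,\xi_N$ are independent copies of $\xi$ conditioned to be even. The *odd prior* is defined in the same way. Given these variables, set
$$P(J=i,D=1)=q,\qquad P(J=i,D=0)=\bar p\,\xi_i^2/L^2\qquad(1\le i\le N),$$
and put the remaining mass at $(J,D)=(0,0)$.

Then $q\le p_i\le2\bar p\le L/n$ and $\sum_{i\ge1}p_i\le2e^{-3}$, so (11) holds. By (14), $\kappa_p\le2+\kappa/2\le\kappa$. Both priors are thus supported on $\mathcal P_d(p,\kappa,\lambda_0)$.

**Step 4: indistinguishability.** Generate each pair $(J,D)$ in two stages. First choose $(i,1)$ with probability $q$, slot $i$ with probability $\bar p$, or $(0,0)$ with the remaining probability. Then report a draw in slot $i$ as $(i,0)$ with probability $\xi_i^2/L^2$, and as $(0,0)$ otherwise.

The first stage does not depend on the $\xi_i$. Suppose it places $n_i$ draws in slot $i$. The conditional likelihood is then a product over $i$ of polynomials in $\xi_i$ of degree at most $2n_i$. Its two prior means agree when all $n_i<L$. The total variation distance between the two mixtures is therefore at most
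$$N\Pr\{\mathrm{Bin}(n,\bar p)\ge L\}\le N(en\bar p/L)^L=Ne^{-2L}\le1/n.$$

**Step 5: separation.** Here $\mu_0=0$ and $\mu_i=(1+A_0\xi_i^2)^{-1}$. By (12), (13) and Jensen's inequality,
$$\vartheta c_1q\,\#\{i:\xi_i=0\}\ \le\ \phi_{Z_1}\ \le\ \vartheta q\sum_{i=1}^N(1+A_0\xi_i^2)^{-1}.$$
Suppose $N\varpi\ge16$, and put $\Theta=\vartheta c_1qN\varpi$. Under the even prior, the count is $\mathrm{Bin}(N,2\varpi)$. Chebyshev's inequality gives $\phi_{Z_1}\ge\Theta$ with probability at least $7/8$. Under the odd prior,
$$\mathbb E(1+A_0\xi_i^2)^{-1}\le2\varpi\sum_{m\ne0}\frac1{A_0m^2}\le\frac{7\varpi}{A_0}.$$
Markov's inequality gives $\phi_{Z_1}\le\Theta/2$ with probability at least $7/8$.

Apply Step 4 to the test $\{\tilde\phi>3\Theta/4\}$. Under one of the priors, any estimator errs by at least $\Theta/4$ with probability at least $\frac12(1-\frac1n)-\frac18\ge\frac14$. Hence
$$\mathfrak R_n\gtrsim\frac{N}{nL^{3/2}}\gtrsim\frac{\min(1,\kappa n^{1-p})}{L^{5/2}}.\tag{15}$$

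**Step 6: the parametric term.** Take $J=0$ and $D\sim\mathrm{Bernoulli}(t)$. These laws have $\kappa_p\le2$, $\lambda=1-\vartheta$ and $\phi_{Z_1}=\vartheta t^2$. Le Cam's two-point bound with $t=1/2$ and $t=1/2+1/(4\sqrt n)$ gives $\mathfrak R_n\gtrsim n^{-1/2}$. This also proves (15) when $N\varpi<16$, because then $N/(nL^{3/2})\lesssim1/n$.

**Step 7: dimension two.** Let $\Phi:\mathbb R\to\mathbb R^{\mathbb N}$ be a Borel map carrying $\mathcal N(0,1)$ to a sequence of independent standard normals. After modification on a null set, $\sum_i2^{-i}\Phi_i^2<\infty$ everywhere. Let $\iota$ be a Borel map from $\mathbb R$ onto the countable set of vectors $\beta^{-1}\ell e_i$ with $n\ge2$ and $i\ge0$, viewed as sequences. Define
$$c(x,z)=(x_1-z_1)^2+\sum_{i\ge1}2^{-i}\{2^i\iota_i(x_2)-\Phi_i(z_2)\}^2.$$
Up to functions of $x$ alone or $z$ alone, this equals $-2x_1z_1-2\iota(x_2)^\top\Phi(z_2)$. Replace the second block of each atom above by one of its preimages under $\iota$. By (1), the quantities $\kappa_p$, $\lambda$ and $\phi_{Z_1}$ are unchanged, and so is the statistical experiment. ∎

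### D.2 Proof of Theorem 8

**Step 1: construction.** Let $\vartheta=\mathbb E\tanh^2(\beta Z_1)$. Choose an integer $b\ge2$ with $2\log(1/\vartheta)/\log b<\alpha$, and put $m=\lceil2\log n/\log b\rceil$ and $d_0=1+mb$. For $d\ge d_0$, let $X$ be uniform on $\{\pm1\}^{d_0}$, padded with zeros.

Divide coordinates $2,\dots,d_0$ into $m$ blocks of size $b$. Consider the $N=b^m\ge n^2$ sets $F$ consisting of coordinate $1$ and one coordinate from each block. For independent uniform signs $\sigma_F$, put
$$\mu_\sigma(x)=(4d_0N)^{-1/2}\sum_F\sigma_F\prod_{j\in F}x_j.$$
By Hoeffding's inequality, $\max_x|\mu_\sigma(x)|\le1$ with probability at least $1-2^{d_0+1}e^{-2d_0}\ge1/2$. Condition the prior on this event, and let $Y\in\{\pm1\}$ have regression function $\mu_\sigma$.

The operator $K$ maps $\prod_{j\in F}x_j$ to $\prod_{j\in F}\tanh(\beta z_j)$. These images are orthogonal and have mean zero in $z_1$. Hence $\phi_{Z_1}=\Theta:=\vartheta^{m+1}/(4d_0)$ for every $\sigma$. Under the null law with $\mu=0$, we have $\phi_{Z_1}=0$.

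**Step 2: testing.** Under the null law, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(1+\frac{\sigma^\top\sigma'}{4d_0N}\Big)^n\le4\exp\Big(\frac{n^2}{32d_0^2N}\Big)\le5.$$
Here $\sigma$ and $\sigma'$ are independent draws from the prior, and the factor $4$ removes the conditioning.

By the Cauchy–Schwarz inequality, an event of null probability at most $1/20$ has mixture probability at most $1/2$. Applying this to $\{\tilde\phi>\Theta/2\}$ gives
$$\mathfrak R_n(\mathcal B_d)\ge\frac\Theta{40}\ge\frac{\vartheta^2}{160\,d_0}\,n^{-2\log(1/\vartheta)/\log b}.$$
Since $d_0\le C_{\alpha,\varepsilon}\log n$, this exceeds $n^{-\alpha}$ for large $n$. ∎
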